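# Eigenvalue Increments Attain the Optimal Error Exponents for Detecting a Gaussian Signal in an Estimated Subspace of Proportional Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—A complex Gaussian signal is to be detected in white noise of known power. Its $k$-dimensional subspace of $\mathbb C^n$ is known only through $m$ noisy, signal-bearing training vectors. We assume bounded eigen-SNRs and let $k\le m$ both grow in proportion to $n$. We find the optimal tradeoff between the false alarm and miss exponents over all detectors. Each exponent is an explicit one-dimensional integral determined by the limiting sample spectrum. A single statistic attains the whole curve, provided its smoothing bandwidth vanishes slowly enough. It adds the test vector to the training set and sums the weighted displacements of the sample eigenvalues. We also show that the usual detectors fall short when the limiting population spectrum has finitely many levels, and at least two. Discarding a positive fraction of the trailing sample principal components is then suboptimal at every interior point of the curve. A fixed quadratic form in all the components, with no weight much larger than the average, is optimal at no more than one interior point.**

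***Index Terms*—Matched subspace detector, error exponents, random matrix theory, spectral shift function, large deviations**

## I. Introduction

A matched subspace detector (MSD) measures the energy of an observation in a signal subspace. Asendorf and Nadakuditi [1] studied MSDs whose subspace is estimated from noisy, signal-bearing training data. For fixed rank $k$, they predicted the ROC curves of statistics $w^HDw$, where $w$ contains the leading sample principal components of the test vector and $D$ is diagonal. They recommended keeping only the $k_{\rm eff}$ components above the phase transition.

This paper asks how much is gained by allowing every possible detector. The simulations in [1] indicate that its diagonal approximation deteriorates as $k$ grows, so we let $k$ be a fraction of $n$, which may be arbitrarily small. Both error probabilities can then decay exponentially in $n$, and the ROC becomes a curve of exponents.

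For the stochastic model of [1], with $k\le m$ and bounded eigen-SNRs, we prove a lower bound on the error probabilities of all detectors and construct a detector that meets it. The construction replaces the energies $|w_i|^2$ by the displacements of the sample eigenvalues caused by the test vector.

Optimal exponent curves for known distributions go back to Hoeffding [2], and Gutman [3] treated training sequences over a fixed finite alphabet. In high dimensions, Ledoit and Péché [4] found the optimal shrinkage of sample eigenvalues, and Robinson, Malinas and Hero [5] optimized adaptive detectors within a shrinkage class. Likelihood ratios given by spherical integrals [6], and optimal linear spectral statistics [7], are known for testing whether a whole sample contains finitely many weak spikes. Non-principal components are also known to be informative for some noise spectra [8]. None of these works gives the error exponents of the present problem, and we know of no earlier formula for them.

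Our likelihood ratio is a quotient of two spherical integrals of large rank. Their logarithms are known to order $n^2$ [9], but we need their difference, which has order $n$. We obtain it by combining Krein's spectral shift function [10] with the large deviations of weighted spectral measures (see [11]). The log-sine term that results also appears in the variational principle of Shlyakhtenko and Tao for matrix minors [12].

Section II poses two problems, and Section III collects the tools from random matrix theory. Section IV describes the detectors, and Section V determines their exponents. Sections VI and VII interpret the results and conclude. The two longest proofs are in the Appendix.

## II. Problem Statement

### A. Training Data Model

The columns of $Y=[y_1,\dots,y_m]$ are independent $\mathcal{CN}(0,C)$ vectors, with
$$C=I_n+U\Sigma U^H,\qquad \Sigma=\mathbf{diag}(\sigma_1^2,\dots,\sigma_k^2).$$
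The $n\times k$ matrix $U$ has orthonormal columns and is unknown. We assume throughout that:

1. $c_n=n/m\to c\in(0,\infty)$ and $k\le m$;
2. the eigenvalues of $C$ lie in a fixed interval $[1,\bar\tau]$;
3. their empirical distribution converges weakly to a law $H\ne\delta_1$.

These conditions imply $cH((1,\infty))\le1$. Let $S=YY^H/m$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\widehat u_i$.

### B. Testing Data Model

Given $U$, the test vector is independent of $Y$, and
$$H_0:\ y\sim\mathcal{CN}(0,I_n),\qquad H_1:\ y\sim\mathcal{CN}(0,C).$$
Put $w_i=\widehat u_i^Hy$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $S+yy^H/m$. They interlace with those of $S$: $\lambda_i\le\mu_i\le\lambda_{i-1}$, where $\lambda_0=\infty$.

### C. Problem 1: Find the Best ROC Exponents

A detector is any test based on $(Y,y)$. It may be randomized and may use $k$ and $\Sigma$. Let $P_F$ and $P_M$ be its false alarm and miss probabilities, each maximized over $U$. A sequence of detectors *attains* $(e_0,e_1)$ if
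$$P_F\le e^{-ne_0+o(n)},\qquad P_M\le e^{-ne_1+o(n)}.$$
The first problem is to find the boundary of the set of attainable pairs.

### D. Problem 2: Find a Statistic that Attains Them

The second problem is to trace this boundary by varying the threshold of one data-driven statistic, and to decide whether the statistics of [1] can do so.

## III. Pertinent Results from Random Matrix Theory

### A. Eigenvalue Aspects

*Proposition 3.1:* Almost surely, $\widehat\rho=n^{-1}\sum_i\delta_{\lambda_i}$ converges weakly to a compactly supported law $\rho$ with $\rho(\{0\})=(1-1/c)_+$. Define
$$g(z)=\int\frac{d\rho(x)}{x-z},\qquad \underline g(z)=cg(z)-\frac{1-c}{z}.$$
For $z$ in the upper half-plane $\mathbb C^+$, the number $t(z)=-1/\underline g(z)$ is the unique solution in $\mathbb C^+$ of
$$z=X(t):=t+c\int\frac{\tau t}{t-\tau}\,dH(\tau).\tag{1}$$
The function $g$ extends continuously to $(0,\infty)$, where $\rho$ has density $\operatorname{Im}g/\pi$.

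*Proof:* See [13] and [14]. ∎

We call $\mathcal B=\{x>0:\operatorname{Im}g(x)>0\}$ the bulk. If $c\ne1$, it is bounded away from zero, because $C\succeq I_n$. For nonreal $t$,
$$X(t)=t\,(1-R(t))+c|t|^2\int\frac{\tau\,dH}{|t-\tau|^2},\qquad R(t):=c\int\frac{\tau^2\,dH}{|t-\tau|^2}.\tag{2}$$
Hence $R(t(z))<1$ on $\mathbb C^+$ and $R(t(x))=1$ on $\mathcal B$. It follows that
$$1/\bar\tau\le x|\underline g(x)|^2\le1\qquad(x\in\mathcal B).\tag{3}$$

Our results are expressed through the following functions of $x>0$, for $0\le s\le1$:
$$\boxed{\ \omega_0=1+cg,\qquad \omega_1=-\overline{\underline g},\qquad \omega_s=(1-s)\omega_0+s\omega_1.\ }\tag{4}$$
They all have the same imaginary part, so $a:=\omega_0-\omega_1$ is real.

*Lemma 3.1:* For $x\in(0,\infty)\setminus\mathcal B$, the numbers $\omega_0(x)$ and $\omega_1(x)$ are real, nonzero and of the same sign. Where they are negative, $\arg\underline g(x+i\eta)=O(\eta)$ as $\eta\downarrow0$, with at most one exceptional $x$.

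*Proof:* By (1) and the continuity of $g$, the number $t(x)$ is finite, real and nonzero, and $\omega_1(x)=1/t(x)$. Equation (1) also gives, for $z\in\mathbb C^+$,
$$1+cg(z)=\frac tz\left[1+c\int\frac{\tau-1}{t-\tau}\,dH\right].$$
If $\operatorname{Re}t>0$, then
$$\operatorname{Re}\frac{\tau-1}{t-\tau}\ge-\Big(1-\frac1{\bar\tau}\Big)\frac{\tau^2}{|t-\tau|^2},$$
so the bracket has real part at least $1/\bar\tau$. If $t(x)<0$, the limit of the bracket exceeds $1-cH((1,\infty))\ge0$. In both cases $\omega_0(x)$ has the sign of $t(x)$.

For the last claim, (2) gives $\eta=(1-R(t))\operatorname{Im}t$ at $z=x+i\eta$. The function $R$ is strictly monotone on the negative axis, so it equals one there at most once. ∎

### B. Eigenvector Aspects

*Proposition 3.2:* For continuous $u$ and $z\in\mathbb C^+$,
$$\frac1n\operatorname{tr}\big[u(C)(S-z)^{-1}\big]\xrightarrow{\rm a.s.}-\frac{t(z)}z\int\frac{u(\tau)}{t(z)-\tau}\,dH(\tau).\tag{5}$$

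*Proof:* This is the generalized Marčenko–Pastur equation of [4]. ∎

Put $A=I_n-C^{-1}$ and $\widehat\beta=n^{-1}\sum_i(\widehat u_i^HA\widehat u_i)\delta_{\lambda_i}$.

*Corollary 3.1:* Almost surely $\widehat\beta$ converges to a measure $\beta$ that equals $a\rho$ on $(0,\infty)$. Moreover, $0<a\le1$ on $\mathcal B$.

*Proof:* Since $0\preceq A\preceq I_n$, we have $0\le\beta\le\rho$. For $u(\tau)=1-1/\tau$, the right side of (5) equals $g+g\underline g+z^{-1}\int\tau^{-1}dH$. Its imaginary part on $\mathcal B$ is $a\operatorname{Im}g$. Directly from (5), that imaginary part is also $x^{-1}\operatorname{Im}t\int(\tau-1)|t-\tau|^{-2}dH$, which is positive. ∎

### C. Rank-One Updates

We use the exponential representation of [10]. Every finite positive measure $\nu$ with compact support in $[0,\infty)$ has a *phase* $\theta$, defined by
$$f_\nu(z):=1+c\int\frac{d\nu(x)}{x-z}=\exp\left(\frac1\pi\int\frac{\theta(x)\,dx}{x-z}\right).\tag{6}$$
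Here $\theta(x)=\arg f_\nu(x+i0)$ almost everywhere, and $\int\theta\,dx=\pi c\,\nu(\mathbb R)$. Conversely, every compactly supported measurable $\theta:[0,\infty)\to[0,\pi]$ is the phase of exactly one such measure. By (6), weak convergence of measures on a bounded interval implies weak-$*$ convergence of their phases, which have uniformly bounded supports.

Define the *energy profile* of the test vector by
$$\widehat\nu=\frac1n\sum_i|w_i|^2\delta_{\lambda_i}.$$
With $c_n$ in place of $c$, the determinant lemma gives $f_{\widehat\nu}(z)=\prod_i(\mu_i-z)/(\lambda_i-z)$. The phase of $\widehat\nu$ therefore records the eigenvalue increments:
$$\widehat\theta=\pi\sum_i\mathbf 1_{[\lambda_i,\mu_i)}.$$

Let $\nu_s$ be the measure with phase $\theta_s=\arg\omega_s$, and write $f_s=f_{\nu_s}$. By Lemma 3.1, $\theta_s$ does not depend on $s$ outside $\mathcal B$. Clearly $\nu_0=\rho$. Under $H_1$, concentration of Gaussian quadratic forms and (5) with $u(\tau)=\tau$ give $f_{\widehat\nu}(z)\to t(z)/z$. This limit has phase $\theta_1$, so
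$$\widehat\nu\to\nu_1\quad\text{in probability under }H_1.\tag{7}$$

Let $v$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\rho$. The exponential cost of the profile $\nu$ under $H_0$ will be
$$I(\nu)=\nu(\mathbb R)-1-\int\log v\,d\rho.$$
Although $\theta$ depends nonlocally on $\nu$, this cost is also local in $\theta$. For $\theta\in[0,\pi]$, set
$$h(\theta,\omega)=(\theta-\arg\omega)\operatorname{Re}\omega-\operatorname{Im}\omega\,\log\frac{\sin\theta}{\sin\arg\omega},$$
omitting the last term when $\omega$ is real. This function is convex in $\theta$, nonnegative, and zero at $\theta=\arg\omega$.

*Proposition 3.3:* If $\nu$ has phase $\theta$, then
$$I(\nu)=\frac1{\pi c}\int_0^\infty h(\theta,\omega_0)\,dx.\tag{8}$$

*Proof:* Almost everywhere on $\mathcal B$ we have $\operatorname{Im}f_\nu=v\operatorname{Im}f_0$. By (6),
$$\log v(x)=\frac1\pi\,{\rm p.v.}\!\int\frac{\theta(u)-\theta_0(u)}{u-x}\,du+\log\frac{\sin\theta(x)}{\sin\theta_0(x)}.\tag{9}$$
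If $c>1$, then $\theta_0=\pi$ near zero. Letting $z\uparrow0$ in $f_\nu/f_0$ gives $\log v(0)=\pi^{-1}\int(\theta-\theta_0)\,du/u$, which may be $-\infty$.

Integrate these identities against $\rho$. The density of $\rho$ is in $L^{3/2}$ by (3), and $\theta-\theta_0\in L^3$. Antisymmetry of the Hilbert transform therefore yields
$$\int\log v\,d\rho=-\frac1\pi\int(\theta-\theta_0)\operatorname{Re}g\,dx+\int_{\mathcal B}\log\frac{\sin\theta}{\sin\theta_0}\,d\rho.$$
Finally, $\nu(\mathbb R)-1=(\pi c)^{-1}\int(\theta-\theta_0)\,dx$, and $d\rho=(\pi c)^{-1}\operatorname{Im}\omega_0\,dx$ on $\mathcal B$. ∎

## IV. Family of Stochastic Matched Subspace Detectors

### A. Likelihood Ratio Detector

For the analysis we give $U$ the uniform (Haar) distribution. Averaged error probabilities are at most the worst-case ones, with equality for unitarily invariant detectors. With $V$ Haar unitary, define
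$$F(\lambda)=\log\mathbb E_V\exp\big(m\operatorname{tr}[VAV^H\mathbf{diag}(\lambda)]\big).$$
The density of $\mathcal{CN}(0,C)$ relative to $\mathcal{CN}(0,I_n)$ is $e^{y^HAy}/\det C$. Under $H_1$ the test vector is one more training vector. The likelihood ratio of $y$ given $Y$ is therefore
$$L=\frac{\exp\{F(\mu)-F(\lambda)\}}{\det C}.\tag{10}$$
This benchmark requires $\Sigma$ and two integrals over the unitary group.

### B. Truncated and Quadratic Detectors

We call a detector *truncated* if it depends only on $Y$ and $w_1,\dots,w_{\widehat k}$, where
$$\widehat k\le(1-\epsilon)\min(n,m)$$
for a fixed $\epsilon>0$. This covers the plug-in and RMT detectors of [1] for every such $\widehat k$.

A *quadratic statistic* is a sum $\sum_{i=1}^nD_i|w_i|^2$ with real weights depending on $Y$. We require $0<\max_i|D_i|\le Kn^{-1}\sum_i|D_i|$ with probability tending to one, for a fixed $K$. The energy detector is an example. An alarm is raised when the statistic exceeds a threshold, which may depend on $Y$.

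### C. Eigenvalue Increment Detector

Let $\widehat g$ and $\widehat{\underline g}$ be $g$ and $\underline g$ computed from $\widehat\rho$ and $c_n$. For a bandwidth $\eta>0$ and $z=x+i\eta$, set
$$\widehat\phi(x)=\Big[\operatorname{Re}\big(1+c_n\widehat g(z)+\widehat{\underline g}(z)\big)\Big]_0^1\,\min\Big\{1,\frac{\arg\widehat{\underline g}(z)}{\sqrt\eta}\Big\},$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$. The first factor estimates $a(x)$. The second switches it off in the gap next to the zero eigenvalues. Our statistic is
$$\boxed{\ \Lambda_{\rm inc}=\frac mn\sum_{i=1}^n\int_{\lambda_i}^{\mu_i}\widehat\phi(x)\,dx.\ }\tag{11}$$

For a false alarm level $\alpha$, we raise an alarm when $\Lambda_{\rm inc}$ exceeds the smallest $\gamma$ with $\mathbb P(\Lambda_{\rm inc}>\gamma\mid Y,H_0)\le\alpha$. Under $H_0$ the vector $w$ is white, so this threshold is a function of the observed eigenvalues. The guarantee $P_F\le\alpha$ holds for every $n$.

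## V. Theoretical ROC Exponents

For $0\le s\le1$, define
$$\boxed{\ E_j(s)=\frac1{\pi c}\int_{\mathcal B}\operatorname{Im}\Big[\omega_j\log\frac{\omega_s}{\omega_j}\Big]dx,\qquad j=0,1.\ }\tag{12}$$
The integrand equals $h(\theta_s,\omega_j)$. On $\mathcal B$,
$$\partial_s\theta_s=\frac{a\operatorname{Im}\omega_s}{|\omega_s|^2}>0,\qquad \partial_\theta h(\theta_s,\omega_0)=sa,\qquad \partial_\theta h(\theta_s,\omega_1)=-(1-s)a.\tag{13}$$
Thus both integrands lie in $[0,\pi]$, and both exponents are continuous. The function $E_0$ increases strictly from zero, and $E_1$ decreases strictly to zero.

### A. Conditional Distributions

We say that functions $\ell_n$ *converge continuously* to $\ell$ if $\ell_n(\widehat\nu)\to\ell(\nu)$ for every sequence of profiles $\widehat\nu\to\nu$.

*Proposition 5.1:* There are sets $\mathcal R_n$ of training matrices on which $\widehat\rho\to\rho$ uniformly, with $\mathbb P(Y\notin\mathcal R_n)\le2e^{-n^{3/2}}$, that have the following property. Every sequence $Y_n\in\mathcal R_n$ with bounded $\lambda_1$, indexed by any infinite set of $n$, has a subsequence along which, conditionally on $Y=Y_n$:

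(a) The function $n^{-1}\log L$ converges continuously to a continuous function $\ell$. Under $H_j$, the profile $\widehat\nu$ is exponentially tight and obeys a large deviation principle (LDP) at speed $n$ with rate $I_j$, where $I_1=I_0-\ell$.

(b) If $\nu$ has phase $\theta$, then
$$I_0(\nu)\ge\frac1{\pi c}\int_0^\infty h(\theta,\omega_0)\,dx,\qquad I_1(\nu)\ge\frac1{\pi c}\int_{\mathcal B}h(\theta,\omega_1)\,dx.$$

(c) $I_0(\nu_s)=E_0(s)$ and $I_1(\nu_s)=E_1(s)+I_1(\nu_1)$.

*Proof:* See Appendix A. ∎

Given finitely many sequences of detectors, Markov's inequality and (7) let us choose $Y_n\in\mathcal R_n$ such that:

- $\lambda_1$ is bounded;
- every conditional error probability is at most $n$ times the corresponding worst-case probability;
- $\widehat\nu\to\nu_1$ in conditional probability under $H_1$.

We call such a sequence *typical*, and we pass to the subsequence given by Proposition 5.1. The LDP upper bound forces $I_1(\nu_1)=0$. Along a typical sequence, therefore,
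$$I_j(\nu_s)=E_j(s),\qquad j=0,1.\tag{14}$$

### B. A Lower Bound for All Detectors

*Theorem 5.1:* Assume the model of Section II, and let $0<s<1$. Every sequence of detectors with $P_F\le e^{-nE_0(s)+o(n)}$ satisfies
$$P_M\ge e^{-nE_1(s)-o(n)}.$$

*Proof:* It suffices to prove the bound along a further subsequence of any subsequence, so condition on a typical sequence. Fix $r\in(0,s)$ and $\delta>0$. Choose a neighborhood $N$ of $\nu_r$ on which $n^{-1}\log L\ge\ell(\nu_r)-\delta$ for large $n$.

Under $H_0$, the event $\widehat\nu\in N$ has probability at least $e^{-nE_0(r)-o(n)}$. This is exponentially larger than the false alarm probability. The same lower bound therefore holds for the event that $\widehat\nu\in N$ and no alarm is raised. By (14), the probability of that event under $H_1$ is at least
$$e^{-n(E_0(r)-\ell(\nu_r)+\delta)-o(n)}=e^{-n(E_1(r)+\delta)-o(n)}.$$
Let $\delta\downarrow0$ and $r\uparrow s$. ∎

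### C. Performance of the Increment Detector

*Theorem 5.2:* Assume the model of Section II, and let $\eta=\eta_n\to0$ sufficiently slowly. The permitted speed may depend on the sequence of models, but not on $s$. For every $0<s<1$, the detector (11) at level $\alpha=e^{-nE_0(s)}$ attains $(E_0(s),E_1(s))$.

*Proof:* Let $\phi_\eta$ be $\widehat\phi$ with $\rho$ and $c$ in place of $\widehat\rho$ and $c_n$. For $\eta$ in a compact subset of $(0,\infty)$, the difference $\widehat\phi-\phi_\eta$ tends to zero uniformly on $\mathcal R_n$ and locally uniformly in $x$. This remains true if $\eta_n\to0$ slowly enough.

By Lemma 3.1 and Corollary 3.1, $\phi_\eta$ converges almost everywhere as $\eta\downarrow0$ to a function $\phi$ satisfying
$$\phi=a\ \text{ on }\mathcal B,\qquad 0\le\phi\le(\omega_0)_+\ \text{ outside }\mathcal B.$$
Along the sequences of Proposition 5.1, $\Lambda_{\rm inc}$ thus converges continuously to
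$$T(\nu)=\frac1{\pi c}\int\phi\,\theta\,dx.$$

Fix $r\in(s,1)$ and put $\gamma_r=(\pi c)^{-1}\int_{\mathcal B}a\theta_r\,dx$. On $\mathcal B$, bound $h$ below by its tangent at $\theta_r$, using (13). Outside $\mathcal B$, use $h(\theta,\omega_0)\ge\phi\theta\ge0$. Proposition 5.1(b) then gives
$$I_0\ge E_0(r)+r(T-\gamma_r),\qquad I_1\ge E_1(r)-(1-r)(T-\gamma_r).$$
The LDP upper bounds imply
$$\mathbb P(\Lambda_{\rm inc}>\gamma_r\mid Y,H_0)\le e^{-nE_0(r)+o(n)},$$
$$\mathbb P(\Lambda_{\rm inc}\le\gamma_r\mid Y,H_1)\le e^{-nE_1(r)+o(n)}.$$
For each $M$, these bounds are uniform over $Y\in\mathcal R_n$ with $\lambda_1\le M$, since otherwise we could apply Proposition 5.1 to a violating sequence.

Because $E_0(r)>E_0(s)$, the detector's threshold is eventually at most $\gamma_r$ for all such $Y$. By unitary invariance,
$$P_M\le e^{-nE_1(r)+o(n)}+\mathbb P(\lambda_1>M)+2e^{-n^{3/2}}.$$
Gaussian concentration of the operator norm makes the exponent of the middle term arbitrarily large as $M\to\infty$. Let $M\to\infty$ and then $r\downarrow s$. ∎

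### D. Performance of Truncated and Quadratic Detectors

*Theorem 5.3:* Assume in addition that $H$ is supported on finitely many points, and on at least two.

(a) No sequence of truncated detectors attains $(E_0(s),E_1(s))$ for any $s\in(0,1)$.

(b) A given sequence of quadratic statistics attains $(E_0(s),E_1(s))$ for at most one $s\in(0,1)$, however its thresholds are chosen.

*Proof:* See Appendix B. ∎

Theorems 5.1 and 5.2 solve Problem 1. Theorems 5.2 and 5.3 answer Problem 2.

## VI. Discussion and Insights

### A. A Case with Nothing to Learn

Take $k=n\le m$ and $\Sigma=\sigma^2I_n$. Then $a=\sigma^2/(1+\sigma^2)$ on the bulk, and $\nu_s=v\rho$ with $v=1/(1-sa)$. Hence $E_0(s)=v-1-\log v$. This is the classical exponent for testing a Gaussian variance, as it must be.

### B. Relation to Optimal Shrinkage

At the end of the curve, (8) gives
$$E_0(1)=\int(v_1-1-\log v_1)\,d\rho,\qquad v_1=\frac{d\nu_1}{d\rho}.$$
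On the bulk, $v_1(x)=1/(x|\underline g(x)|^2)$ is the shrinkage function of [4]. So this endpoint is the divergence, per dimension, of the optimally shrunk Gaussian model from white noise. Under the hypothesis of Theorem 5.3, however, the quadratic statistic built from that model cannot follow the rest of the curve. The theorem does not exclude redesigning the weights separately for each false alarm level.

### C. Effect of $\widehat k$

Suppose that $k/n\to\kappa\in(0,\min(1,1/c))$ and that all eigen-SNRs equal $\sigma^2>0$. Then $H=(1-\kappa)\delta_1+\kappa\delta_{1+\sigma^2}$.

If $\sigma^2<\sqrt c$, then $k_{\rm eff}=0$, and the RMT detector of [1] can only guess. The increment detector makes both errors exponentially small. If $\sigma^2>\sqrt c$, then $k_{\rm eff}=k$. Theorem 5.3(a) shows that no processing of these $k$ components is optimal, even when their eigenvalues are well separated from the noise eigenvalues.

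### D. Why Increments Differ from Energies

The intuition is as follows. An isolated sample eigenvalue moves by an amount roughly proportional to $|w_i|^2/m$, so its increment and its energy carry the same information. In a bulk, the eigenvalue spacing is itself of order $1/m$, and the increments are strongly nonlinear in the energies. Appendix A shows that the bulk contribution to the log-likelihood ratio is asymptotically linear in the increments.

## VII. Conclusion

For complex Gaussian signals of proportional rank $k\le m$ and bounded eigen-SNR, (12) is the exact limit on the error exponents of a detector trained on noisy, signal-bearing data. The statistic (11) reaches this limit with one rank-one eigenvalue update per test vector. For population spectra with finitely many levels, and at least two, neither truncation nor a fixed quadratic statistic can do the same.

The results are asymptotic, and we have not given a finite-sample rule for the bandwidth. The deterministic test model of [1] remains open. So does the case $k>m$, in which Lemma 3.1 can fail.

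## Appendix

### A. Proof of Proposition 5.1

*Step 1: The sets $\mathcal R_n$.* Given $U$, write $Y=C^{1/2}Z$ with $Z$ standard Gaussian. For smooth, compactly supported $\chi$, the map $G\mapsto\chi(GG^H)$ is Lipschitz in Frobenius norm. To see this, apply the Lipschitz function $x\mapsto\chi(x^2)$ to the Hermitian dilation of $G$. Consequently
$$\int\chi\,d\widehat\rho=\frac1n\operatorname{tr}\chi(S)\quad\text{and}\quad\int\chi\,d\widehat\beta=\frac1n\operatorname{tr}[A\chi(S)]$$
are $O(1/n)$-Lipschitz in $Z$. By Gaussian concentration, any fixed deviation from their limits has probability $e^{-\Omega(n^2)}$.

Metrize vague convergence using countably many such $\chi$. There are then $\epsilon_n\to0$ for which each of the events ${\rm dist}(\widehat\rho,\rho)>\epsilon_n$ and ${\rm dist}(\widehat\beta,\beta)>\epsilon_n$ has probability at most $e^{-2n^{3/2}}$. Let $\mathcal R_n$ consist of those $Y$ whose positive sample eigenvalues are simple and which satisfy
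$${\rm dist}(\widehat\rho,\rho)\le\epsilon_n,\qquad \mathbb P\big({\rm dist}(\widehat\beta,\beta)>\epsilon_n\mid Y\big)\le e^{-n^{3/2}}.\tag{15}$$
Markov's inequality gives the stated bound on $\mathbb P(Y\notin\mathcal R_n)$.

Now fix $Y_n\in\mathcal R_n$ with $\lambda_1\le M$. Pass to a subsequence along which the spectra converge in Hausdorff distance to a compact set $\mathcal K\supseteq\operatorname{supp}\rho$.

*Step 2: The LDP under $H_0$.* We claim that $I_0(\nu)=I(\nu)$ if $\nu$ is supported on $\mathcal K$, and that $I_0(\nu)=\infty$ otherwise. The argument is standard (compare [11]). We include it because $\mathcal K$ may be larger than $\operatorname{supp}\rho$.

The $|w_i|^2$ are independent unit exponentials, so $\widehat\nu$ is exponentially tight. For continuous $u<1$ on $[0,M]$,
$$\frac1n\log\mathbb E\,e^{n\int u\,d\widehat\nu}\to-\int\log(1-u)\,d\rho.$$
By the variational formula for relative entropy, the Legendre transform of this limit is $I$. This proves the upper bound [15, Sec. 4.5]. A measure that charges the complement of $\mathcal K$ has a neighborhood that $\widehat\nu$ eventually cannot enter.

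For the lower bound, let $v$ be positive and continuous. Let $\mathbb Q_v$ be the law under which the $w_i$ are independent $\mathcal{CN}(0,v(\lambda_i))$. Under $\mathbb Q_v$, the law of large numbers gives
$$\widehat\nu\to v\rho,\qquad \frac1n\log\frac{d\mathbb Q_v}{d\mathbb P_0}\to\int(v-1-\log v)\,d\rho,\tag{16}$$
where $\mathbb P_0$ is the null law. This proves the lower bound at $v\rho$. To add an atom of mass $b$ at a point of $\mathcal K$, choose an eigenvalue approaching that point and require $|w_i|^2\in[nb,nb+1]$. This costs a factor $e^{-nb+O(1)}$.

A general $\nu$ on $\mathcal K$ with finite rate is approximated, together with its rate, by measures of these types. Indeed, approximate $v+\epsilon$ in $L^1(\rho)$ by continuous functions bounded below by $\epsilon$, approximate the singular part by finitely many atoms, and let $\epsilon\downarrow0$.

*Step 3: The limit of the likelihood ratio.* The function $F$ is convex and symmetric, and $0\le\partial_iF\le m$. At a decreasingly ordered argument, convexity and symmetry give $\partial_1F\ge\dots\ge\partial_nF$. For two test vectors with updated spectra $\mu$ and $\mu'$, put
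$$p_i=\frac1m\int_0^1\partial_iF(\mu^u)\,du,\qquad \mu^u=\mu'+u(\mu-\mu').$$
Let $\widehat p$ equal $p_i$ on $[\lambda_i,\lambda_{i-1})$ and zero below $\lambda_n$. This function is nondecreasing and takes values in $[0,1]$. By (10),
$$\frac1n\log\frac L{L'}=\frac1{\pi c_n}\int\widehat p\,(\widehat\theta-\widehat\theta')\,dx.\tag{17}$$

The absolute value of (17) is at most $(\pi c_n)^{-1}\sup_x|\int_x^\infty(\widehat\theta-\widehat\theta')|$. Hence the functions $n^{-1}\log L$ are asymptotically equicontinuous in $\widehat\nu$. They are also locally bounded, since $-\log\bar\tau\le n^{-1}\log L\le\widehat\nu(\mathbb R)$. Every measure on $\mathcal K$ is a limit of profiles. The Arzelà–Ascoli diagonal argument now gives a subsequence converging continuously to a continuous function $\ell$ on these measures.

Multiplying the local bounds of Step 2 by $L$ gives local large deviation bounds under $H_1$, with rate $I_1=I_0-\ell$. Exponential tightness holds because, given $Y$, the vector $y$ is a mixture of centered Gaussians with covariances at most $\bar\tau I_n$. This proves (a). In particular, $I_1\ge0$.

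*Step 4: The weights in the bulk.* Suppose that $\widehat\nu\to\nu$ and $\widehat\nu'\to\nu'$. The derivative $m^{-1}\partial_iF(\mu^u)$ is the mean of $\widehat u_i^HA\widehat u_i$ under the posterior law of $U$ given $Y$, reweighted by
$$\exp\Big(m\sum_j(\mu_j^u-\lambda_j)\,\widehat u_j^HA\widehat u_j\Big).$$
This factor lies between $1$ and $\exp(\max\{\|y\|^2,\|y'\|^2\})=e^{O(n)}$. By (15), $\widehat\beta$ still concentrates at $\beta$ after reweighting, uniformly in $u$. Therefore $n^{-1}\sum_ip_i\delta_{\lambda_i}\to\beta$.

By Helly's theorem, every subsequence of the monotone functions $\widehat p$ has a further subsequence converging to a monotone function $p$ at its continuity points. Since $\rho$ has no atoms in $(0,\infty)$, we get $p\rho=\beta$ there. Corollary 3.1 gives $p=a$ almost everywhere on $\mathcal B$. Passing to the limit in (17), we obtain
$$\ell(\nu)-\ell(\nu')=\frac1{\pi c}\int_{\mathcal B}a\,(\theta-\theta')\,dx\qquad\text{whenever }\theta=\theta'\text{ outside }\mathcal B.\tag{18}$$

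*Step 5: The spectral gaps.* We do not need to identify $p$ outside $\mathcal B$. Let $I_0(\nu)<\infty$, and let $\nu^*$ be the measure whose phase is $\theta_1$ on $\mathcal B$ and $\theta$ elsewhere. By (6), $f_{\nu^*}/f_\nu$ is analytic and positive on $\mathbb R\setminus\mathcal K$. Thus $\nu^*$ is also supported on $\mathcal K$. Equations (8) and (18) give
$$
\begin{aligned}
I_1(\nu)-I_1(\nu^*)&=\frac1{\pi c}\int_{\mathcal B}\big[h(\theta,\omega_0)-h(\theta_1,\omega_0)-a(\theta-\theta_1)\big]dx\\
&=\frac1{\pi c}\int_{\mathcal B}h(\theta,\omega_1)\,dx.
\end{aligned}
$$
Together with $I_1(\nu^*)\ge0$ and (8), this proves (b).

The phase of $\nu_s$ differs from that of $\rho$ only on $\mathcal B$, so $\nu_s$ is supported on $\mathcal K$ by the same argument. Lemma 3.1 gives $\nu_s^*=\nu_1$. Now (8) and the last display prove (c). ∎

### B. Proof of Theorem 5.3

*Regularity of $\nu_s$.* Since $H$ has finite support, $X$ is rational, $g$ is algebraic, and $\mathcal B$ is a finite union of intervals. At positive endpoints of these intervals, $\omega_s/\omega_0$ is positive by Lemma 3.1. Zero can be an endpoint only if $c=1$. In that case $\omega_s/\omega_0\to1$ at zero, because $a$ is bounded and $|\omega_0|\to\infty$ by (3).

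It follows that $\theta_s-\theta_0$ is Hölder continuous on $\mathbb R$ with compact support. By the Plemelj–Privalov theorem, its Cauchy transform $\log(f_s/f_0)$ is bounded and continuous on the closed upper half-plane. Hence $\nu_s=v_s\rho$, where $v_s$ is positive and continuous on $\operatorname{supp}\rho$. We extend $v_s$ to a positive continuous function on $[0,\infty)$. Comparing arguments and imaginary parts gives
$$f_s=v_s\omega_s\quad\text{on }\mathcal B.\tag{19}$$
Conjugating (1) gives
$$X(1/\omega_1(x))=x\quad\text{on }\mathcal B.\tag{20}$$

*Proof of (a).* We first show that $v_s$ is not identically one on any interval $J\subset\mathcal B$. If it were, then by (19) the meromorphic function
$$\zeta=\frac{s}{f_s-(1-s)f_0}$$
would have boundary values $1/\omega_1$ on $J$. By (20), reflection and the identity theorem, $X(\zeta(z))=z$ throughout $\mathbb C^+$. As $z\to\infty$,
$$\zeta(z)=1+\frac{cb}z+O(z^{-2}),\qquad b=1+\frac{\nu_s(\mathbb R)-1}s.$$
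Here $b>1$, because $\theta_s>\theta_0$ on $\mathcal B$. But the residue of $X$ at $1$ is $cH(\{1\})$, so $X(\zeta(z))=z$ forces $b=H(\{1\})\le1$. This is a contradiction.

Now suppose that a truncated detector attains $(E_0(s),E_1(s))$, and condition on a typical sequence. Since $\rho(\mathcal B)=\min(1,1/c)$, there is an interval $J\subset\mathcal B$ whose components the detector eventually ignores.

By (9) and the $L^2$ boundedness of the Hilbert transform, $v_r\to v_s$ in measure on $J$ as $r\downarrow s$. By Fatou's lemma, we can choose $r\in(s,1)$ such that
$$E_0(r)-\int_J(v_r-1-\log v_r)\,d\rho<E_0(s).$$
The left side is the limiting cost in (16) of the law obtained from $\mathbb Q_{v_r}$ by resetting the variances in $J$ to one. The false alarm bound forces the alarm probability under this law to vanish.

The detector ignores $J$, so its alarm probability also vanishes under $\mathbb Q_{v_r}$. Equations (16) and (14), with the continuous convergence of $n^{-1}\log L$, now give $P_M\ge e^{-nE_1(r)-o(n)}$. This contradicts attainment, since $E_1(r)<E_1(s)$.

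*Proof of (b).* Suppose that the same statistic attains the points with parameters $s\ne s'$. Normalize it so that $n^{-1}\sum_i|D_i|=1$. Choose a sequence that is typical for both detectors and satisfies the bound on the weights. Along a subsequence, the empirical law of $(\lambda_i,D_i)$ converges to a law $\Pi$ on pairs $(x,D)$. We may also assume that the threshold used for $s$, divided by $n$, converges to some $\gamma\in[-\infty,\infty]$.

Apply the change of measure in (16) with positive continuous variances $v(\lambda_i,D_i)$. The false alarm bound gives the implication
$$\int Dv\,d\Pi>\gamma\ \Longrightarrow\ \int(v-1-\log v)\,d\Pi\ge E_0(s).\tag{21}$$
Thus $\int Dv_r\,d\Pi\le\gamma$ for $r<s$. In the same way, the miss bound and (14) give $\int Dv_r\,d\Pi\ge\gamma$ for $r>s$. As $r\to s$, the densities $v_r$ converge to $v_s$ in $\rho$-measure and their integrals converge. They therefore converge in $L^1(\rho)$, and $\gamma=\int Dv_s\,d\Pi$.

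Insert $v=v_s+\epsilon u$ in (21) and let $\epsilon\downarrow0$. For every continuous $u(x,D)$,
$$\int Du\,d\Pi>0\ \Longrightarrow\ \int(1-1/v_s)\,u\,d\Pi\ge0.$$
Consequently $1-1/v_s(x)=b_sD$ holds $\Pi$-almost everywhere, for a constant $b_s\ge0$. This constant is positive because $E_0(s)>0$. The same conclusion holds for $s'$. By continuity, there is $b>0$ such that $1-1/v_s=b(1-1/v_{s'})$ on $\mathcal B$. Using (19), this becomes
$$\omega_1\Big(\frac{bs'}{f_{s'}}-\frac s{f_s}\Big)=b-1+f_0\Big(\frac{1-s}{f_s}-\frac{b(1-s')}{f_{s'}}\Big).$$
The coefficient of $\omega_1$ has no zero on $\mathcal B$, because $\theta_s\ne\theta_{s'}$ there. Hence a single meromorphic function $\zeta$ on $\mathbb C^+$ has boundary values $1/\omega_1(x)=\overline{t(x)}$ on all of $\mathcal B$. We show that this is impossible.

As before, $X(\zeta(z))=z$ on $\mathbb C^+$. Thus $\zeta$ has no poles and takes no real values, and its boundary values place it in the lower half-plane. By (2), it maps $\mathbb C^+$ into one component $\Omega_1$ of
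$$\Omega=\{t:\operatorname{Im}t<0,\ R(t)>1\},$$
and $X$ maps $\Omega$ into $\mathbb C^+$. The identity $\zeta(X(t))=t$ holds on the open set $\zeta(\mathbb C^+)$, and therefore on $\Omega_1$. So $X$ is injective on $\Omega_1$.

The function $R$ increases strictly as $t$ moves vertically toward the real axis. The components of $\Omega$ therefore lie below disjoint real intervals. Each has nonreal boundary points, and no two share such a point.

Let $t_*$ be any nonreal boundary point of $\Omega$. Then $R(t_*)=1$, and $x=X(t_*)>0$ by (2). The points $\overline{t_*}+i\epsilon$ are mapped by $X$ into $\mathbb C^+$. Uniqueness in (1) and continuity give $t(x)=\overline{t_*}$. Hence $x\in\mathcal B$ and $t_*=\zeta(x+i0)\in\overline{\Omega_1}$. This proves that $\Omega=\Omega_1$.

Finally, each atom of $H$ is a simple pole of $X$ with positive residue. For large $N$, the equation $X(t)=iN$ thus has a solution in $\Omega$ near each atom. There are at least two atoms, which contradicts injectivity. ∎
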